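\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MRR}{\mathrm{MRR}}
\newcommand{\tdeg}{\unrhd_{\mathrm{t}}}
\newcommand{\parabegin}[1]{\vspace{3pt}\noindent\textbf{#1}}

\title{The Possible Performance Landscapes of\\ Bilinear Scoring Function Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{
\begin{abstract}
Scoring function search rests on the observation that the best bilinear model changes from one knowledge graph (KG) to another. Full expressiveness does not explain this, because the competing models are usually all fully expressive. In this paper, we determine how the performance of bilinear models can vary with the data. The only constraint is tensor degeneration. For any finite family of regular models of the same dimension, every assignment of numbers in $[0,1]$ that is monotone under degeneration is, up to any $\varepsilon>0$, the table of their optimal filtered mean reciprocal ranks (MRR) on a single KG and evaluation set. A strict ranking of the models occurs if and only if it respects the weight-tied version of degeneration. We then apply these results to the AutoBLM search space. Two structures are equivalent exactly when their spaces of relation matrices are congruent. Almost every $K\times K$ structure has MRR near one on a benchmark where all non-isomorphic structures have MRR near zero, however they are trained. Hence black-box search needs $K^{(1-o(1))K^2}$ evaluations in the worst case, which matches the exponent of exhaustive search.
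\end{abstract}
\begin{IEEEkeywords}
Knowledge graph, Scoring function search, Tensor degeneration, No free lunch
\end{IEEEkeywords}}
\maketitle

\section{Introduction}

\IEEEPARstart{A}{} knowledge graph (KG) stores facts as triples $(h,r,t)$. An embedding model completes it by ranking the candidate answers to the queries $(h,r,?)$ and $(?,r,t)$ with a scoring function. Many successful scoring functions are bilinear in the two entities. Examples are DistMult~\cite{distmult}, ComplEx~\cite{complex}, Analogy~\cite{analogy}, SimplE~\cite{simple} and QuatE~\cite{quate}.

Zhang, Yao and Kwok~\cite{autoblm}, extending~\cite{autosf}, place these models in one space of $K\times K$ structure matrices and search it separately for each KG. Their method, AutoBLM, finds different winners on different datasets. Their analysis gives a sufficient condition for full expressiveness and sufficient conditions for two structures to perform equally. It leaves the main questions about the search unanswered. At a given embedding dimension, can one fully expressive structure be much better than another? Which comparisons hold on all data? How much of the space can be skipped safely?

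We answer these questions by describing the \emph{performance landscape}, the function that sends each model to its best MRR on a given benchmark. The contributions are as follows.
\begin{itemize}
\item We prove that every function that is monotone under tensor degeneration is approximately a landscape (Theorem~\ref{th:values}). The converse holds exactly when head and tail embeddings are separate, and within a factor of $16$ when they are tied.
\item For tied embeddings, we characterize exactly which strict rankings of models occur (Theorem~\ref{th:ranks}), when one model is always at least as good as another (Theorem~\ref{th:whole}), and when two structures are equivalent (Corollary~\ref{cor:equiv}).
\item We show that almost every structure is, up to isomorphism, the only useful one on some benchmark. This gives a lower bound for black-box search with the optimal exponent (Theorem~\ref{th:search}). We also show that SimplE, ComplEx, Analogy and QuatE can have any four prescribed MRRs (Corollary~\ref{cor:classic}).
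\end{itemize}

\parabegin{Notations.} Bold capitals are reserved for structure matrices. Table~\ref{tab:not} lists the recurring symbols. ``With high probability'' means with probability tending to one.

\begin{table}[ht]
\centering
\caption{Main symbols.}\label{tab:not}
\begin{tabular}{c|l}
\toprule
$\mathcal E,\mathcal R,\cS,\cT$ & entities, relations, known facts, evaluated facts\\
$A,B$; $\cF$ & models; a finite family of models\\
$d_A,p_A$ & entity and relation dimensions of $A$\\
$\bm A^{[d]}$ & model given by structure $\bm A$ in dimension $d$\\
$\mu_G(A)$ & best MRR of $A$ on benchmark $G$\\
$\unrhd$, $\tdeg$ & degeneration, tied degeneration\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Related Works}

\subsection{Bilinear Scoring Functions}

We identify a \emph{model} with its fixed core tensor, as in~\cite{rt}. This is a trilinear form
\[
A(x,y,z)=x^\top A_yz,\qquad x,z\in\R^{d_A},\ y\in\R^{p_A},
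\]
where the matrix $A_y$ is linear in $y$. We call $d_A$ its dimension. The model is \emph{regular} if $d_A\ge2$ and $A_y$ is invertible for some $y$, and hence for almost every $y$. A \emph{scoring} of $A$ is a function
\[
f(h,r,t)=A(\phi(h),\psi(r),\chi(t))
\]
with arbitrary embeddings $\phi,\psi,\chi$. It is \emph{tied} if $\phi=\chi$. We say \emph{untied} when this is not required.

A \emph{structure}~\cite{autoblm} is a matrix $\bm A\in\{0,\pm1,\dots,\pm K\}^{K\times K}$, where $K\ge2$. We call $|\bm A_{ij}|$ the label of cell $(i,j)$. The structure defines the model
\[
\bm A^{[K]}(x,y,z)=\sum\nolimits_{i,j:\,\bm A_{ij}\ne0}\mathrm{sign}(\bm A_{ij})\,x_i\,y_{|\bm A_{ij}|}\,z_j .
\]
Let $\cL(\bm A)\subseteq\R^{K\times K}$ be its space of relation matrices. For $d$ a multiple of $K$, the model $\bm A^{[d]}$ is the direct sum of $d/K$ copies of $\bm A^{[K]}$.

We call $\bm A$ \emph{admissible} if $\det\bm A\neq0$ and all labels $1,\dots,K$ occur. The AutoBLM filter discards every other structure. Admissible structures give regular models, since the relation matrix at $y=(1,\dots,K)$ is $\bm A$ itself.

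\subsection{KG Completion}

A \emph{benchmark} $G$ consists of finite sets $\mathcal E,\mathcal R$, a set of known facts $\cS\subseteq\mathcal E\times\mathcal R\times\mathcal E$, and a nonempty evaluation set $\cT\subseteq\cS$. It is \emph{loop-free} if $h\ne t$ for all $(h,r,t)\in\cT$. The filtered tail rank of a fact $(h,r,t)$ is
\[
1+\big|\{t':(h,r,t')\notin\cS,\ f(h,r,t')\ge f(h,r,t)\}\big|,
\]
and the head rank is defined symmetrically. $\MRR(f,\cT)$ is the mean of the reciprocals of both ranks over $\cT$. We write $\mu_G(A)$ for its maximum over tied scorings of $A$, and $\mu^{\mathrm u}_G(A)$ for its maximum over untied scorings.

The search problem in~\cite{autoblm} has two levels. Embeddings maximize performance on a training set, and structures are compared on a validation set. To match this, we split $\cT$ into $\cS_{\mathrm{tra}}$ and $\cS_{\mathrm{val}}$ by independent fair coins. A \emph{validation MRR} of $A$ is any value $\MRR(f,\cS_{\mathrm{val}})$, where $f$ maximizes $\MRR(f,\cS_{\mathrm{tra}})$ among tied scorings of $A$.

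\subsection{Earlier Comparisons of Models}

\parabegin{Expressiveness.} Full expressiveness is known for ComplEx~\cite{complex}, SimplE~\cite{simple} and many other structures~\cite{autoblm}. It lets the dimension grow with the KG. The dimension lower bounds of Badreddine et al.~\cite{bottleneck} apply to all models with a linear output layer of a given width. Neither kind of result separates two fully expressive models of the same dimension.

\parabegin{Subsumption.} The closest earlier work is that of Wang, Gemulla and Li~\cite{wang}, who compare model classes by the rankings they can produce. They give sufficient dimensions for one class to subsume another, and they show that DistMult and TransE miss some rankings in every dimension. Hayashi and Shimbo~\cite{hayashi} show that HolE and ComplEx can be converted into each other. The positive results there are explicit conversions between particular models. We give converses for arbitrary regular models of equal or comparable dimension.

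\parabegin{No free lunch.} The theorems of Wolpert and Macready~\cite{nfl} average over all objective functions. They do not say which objectives a given search problem can produce, which is the question here.

\parabegin{Tools.} Degeneration is a standard notion in algebraic complexity~\cite{bcs}. Recovering a direction from a first moment, in spite of an unknown link function, is an idea from regression~\cite{brillinger,liduan}. Lemma~\ref{lem:moment} adapts it to approximate monotonicity in several directions, with no uniform bound on the functions. That rankings can determine geometry is also the theme of ordinal embedding~\cite{ordinal}. We further use the convexity argument of~\cite{kst} and the centroid of a bilinear map~\cite{wilson}.

\section{Performance Landscapes}

\subsection{Degeneration}

\begin{definition}[Degeneration]
We write $B\unrhd A$ if there are real linear maps $H_n,\Psi_n,\Lambda_n$ such that
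\[
B(H_nx,\Psi_ny,\Lambda_nz)\to A(x,y,z)\quad\text{for all }x,y,z .
\]
We write $B\tdeg A$ if this is possible with $H_n=\Lambda_n$. A function $\mu$ on models is \emph{monotone} if $B\unrhd A$ implies $\mu(B)\ge\mu(A)$.
\end{definition}

Both relations are reflexive and transitive, and neither refers to data. They constrain every landscape, as shown in Appendix~\ref{app:nec}.

\begin{prop}\label{pr:nec}
Let $G$ be a benchmark.
\begin{enumerate}
\item If $B\tdeg A$, then $\mu_G(B)\ge\mu_G(A)$.
\item If $B\unrhd A$, then $\mu^{\mathrm u}_G(B)\ge\mu^{\mathrm u}_G(A)$.
\item If $B\unrhd A$ and $G$ is loop-free, then $\mu_G(B)\ge\mu_G(A)/16$.
\end{enumerate}
\end{prop}

\subsection{Every Monotone Landscape Occurs}

The main theorem says that there are no further constraints. Its proof is in Appendix~\ref{app:values}.

\begin{theorem}\label{th:values}
Let $\cF$ be a finite family of regular models with $d_B\le2d_A-2$ for all $A,B\in\cF$. Let $\mu:\cF\to[0,1]$ be monotone and let $\varepsilon>0$. Then there is a loop-free benchmark $G$ such that
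\[
|\mu_G(A)-\mu(A)|\le\varepsilon\quad\text{and}\quad|\mu^{\mathrm u}_G(A)-\mu(A)|\le\varepsilon
\]
for all $A\in\cF$. With probability at least $1-\varepsilon$ over the split, every validation MRR of every $A\in\cF$ is also within $\varepsilon$ of $\mu(A)$.
\end{theorem}

The hypothesis holds for the whole admissible search space at any fixed $d$. Together with Proposition~\ref{pr:nec}, the theorem shows that the closure of the set of untied landscapes is exactly the set of monotone functions. A tied, loop-free landscape lies between $\bar\mu/16$ and $\bar\mu$, where $\bar\mu(B)=\max\{\mu_G(A):A\in\cF,\ B\unrhd A\}$ is monotone.

The difficult part is the upper bound. A competitor $B$ does not have to reproduce any scores. It only has to rank a small fraction of the facts well, and its embeddings may be nonlinear in the intended ones and of wildly different sizes. We show that even this much success yields linear maps that witness a degeneration.

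\subsection{Possible Rankings}

For the order of tied models, the characterization is exact.

\begin{theorem}\label{th:ranks}
Let $A_1,\dots,A_k$ be regular models of the same dimension. A benchmark with $\mu_G(A_1)>\dots>\mu_G(A_k)$ exists if and only if there is no pair $i<j$ with $A_j\tdeg A_i$.
\end{theorem}

In Theorems~\ref{th:values} and~\ref{th:ranks}, $\cT$ is a small set of hard facts, and the other known facts serve only for filtering. The next result shows that any undominated model can also win when all facts are evaluated. Both proofs are in Appendix~\ref{app:tied}.

\begin{theorem}\label{th:whole}
Let $\cF$ be a finite family of regular models of the same dimension, and let $A\in\cF$. There are $\delta_0>0$ and arbitrarily large benchmarks with $\cT=\cS$ on which
\[
\mu_G(A)\ge\mu_G(B)+\delta_0
\]
for every $B\in\cF$ for which $B\tdeg A$ fails. With high probability, the same gap holds between their validation MRRs.
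\end{theorem}

Thus $B$ is at least as good as $A$ on every KG if and only if $B\tdeg A$.

\section{Consequences for the Search}

\subsection{Equivalent Structures}

Call $\bm A$ and $\bm B$ \emph{isomorphic} if $\cL(\bm B)=P^\top\cL(\bm A)Q$ for invertible real matrices $P,Q$. Call them \emph{congruent} if one can take $P=Q$. Equivalence in~\cite[Definition~6]{autoblm} means equal optimal performance on all data. The following criterion is proved in Appendix~\ref{app:equiv}.

\begin{cor}\label{cor:equiv}
Let $\bm A,\bm B$ be admissible and let $d$ be a multiple of $K$. Then $\mu_G(\bm A^{[d]})=\mu_G(\bm B^{[d]})$ for all $G$ if and only if $\bm A$ and $\bm B$ are congruent. The same holds if only benchmarks with $\cT=\cS$ are used.
\end{cor}

In particular, equivalence does not depend on $d$. The permutations and sign flips of~\cite[Proposition~3]{autoblm} do not generate it. For example, $\left(\begin{smallmatrix}1&0\\0&2\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ have different numbers of nonzero cells, but they are congruent through $P=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.

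\subsection{Limits of Filters and Predictors}

A \emph{black-box search} chooses admissible structures adaptively and possibly at random. For each one it receives a validation MRR rounded to a fixed number of decimal places, and it has no other access to the KG. Progressive and evolutionary search with a filter and a predictor, as in~\cite{autoblm}, are of this kind when their evaluations are rounded. The proof of the next theorem is in Appendix~\ref{app:search}.

\begin{theorem}\label{th:search}
All but an $O(1/K)$ fraction of the structures $\bm A$ are admissible and have the following property. For every multiple $d$ of $K$ and every $\varepsilon>0$, there are a benchmark and a split on which the optimal and validation MRRs are
\begin{enumerate}
\item at least $1-\varepsilon$ for $\bm A^{[d]}$, and
\item at most $\varepsilon$ for $\bm B^{[d]}$, for every admissible $\bm B$ not isomorphic to $\bm A$.
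\end{enumerate}
These structures form $K^{(1-o(1))K^2}$ isomorphism classes. Consequently, a black-box search that on every benchmark returns a structure within $1/2$ of the best validation MRR, with probability at least $1/2$, needs a budget of $K^{(1-o(1))K^2}$ evaluations.
\end{theorem}

The whole space has $(2K+1)^{K^2}=K^{(1+o(1))K^2}$ elements, so the exponent is optimal.

\subsection{Human-Designed Models}

The dependence on the data is already unrestricted among the standard fully expressive models. Dimensions below are real dimensions, and Analogy has equal real and complex parts, as in~\cite{autoblm}. The proof is in Appendix~\ref{app:classic}.

\begin{cor}\label{cor:classic}
Let $d$ be a multiple of $4$ and let $\varepsilon>0$.
\begin{enumerate}
\item Any four numbers in $[0,1]$ are, within $\varepsilon$, the optimal MRRs of SimplE, ComplEx, Analogy and QuatE of dimension $d$ on one benchmark.
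\item On some benchmark, QuatE of dimension $d$ has MRR at least $1-\varepsilon$, while the other three have MRR at most $\varepsilon$ in every dimension below $3d/2$.
\item On some benchmark, the other three have MRR at least $1-\varepsilon$ in dimension $d$, while QuatE has MRR at most $\varepsilon$ in every dimension below $4d/3$.
\end{enumerate}
\end{cor}

\section{Conclusion}

We have shown that degeneration accounts for all data-independent comparisons between regular bilinear models of the same dimension. This justifies searching for a scoring function, since the gain can be nearly the whole range of the MRR. It also shows that the success of short searches in practice must come from special properties of real KGs.

These are worst-case results, and the compactness arguments give no explicit bound on the size of the graphs. The upper bounds on the optimal MRR hold for any training method. The lower bounds on the validation MRR assume that the training MRR is maximized, as in the formal search problem. We do not know whether the gaps of Theorem~\ref{th:values} can be obtained with $\cT=\cS$.

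\appendices
\section{Proofs}

\subsection{Proposition~\ref{pr:nec}}\label{app:nec}

\begin{proof}
Compose optimal embeddings for $A$ with $H_n,\Psi_n,\Lambda_n$. For large $n$, all of the finitely many strict inequalities between scores are preserved, so no rank increases. This proves 1) and 2).

For 3), part 2) gives an untied scoring $(\phi,\psi,\chi)$ of $B$ with MRR at least $\mu_G(A)$. By symmetry, assume that its mean reciprocal tail rank is at least $\mu_G(A)$. Put $u(h,r)=B_{\psi(r)}^\top\phi(h)$, and choose a vector $c$ that is orthogonal to no nonzero $u(h,r)$. Colour each entity red or blue by a fair coin, and draw a random sign $\sigma$. Embed a red entity $e$ as $\phi(e)$ and a blue one as $\chi(e)+\sigma Lc$, with $L$ large. This scoring is tied.

Fix $(h,r,t)\in\cT$. With probability at least $1/8$, the head is red, the tail is blue, and $\sigma\langle u(h,r),c\rangle\ge0$. If $u(h,r)\ne0$, all blue candidates then precede all red ones and keep their order. If $u(h,r)=0$, the scores are unchanged. In both cases the tail rank does not increase. So the expected MRR is at least $\mu_G(A)/16$.
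\end{proof}

\subsection{Theorem~\ref{th:values}}\label{app:values}

\subsubsection{Auxiliary Lemmas}

The first lemma turns order information into linear information. Let $\mathbb B$ be the closed unit ball of $\R^D$.

\begin{lemma}\label{lem:moment}
Let $q_1,\dots,q_k\in\R^D$ be orthonormal, with $k\ge1$, and let $0<\eta_n\to0$. Let each $F_n:\mathbb B\to\R$ be bounded and measurable, with $F_n(z)>F_n(z')$ whenever $\langle q_i,z-z'\rangle\ge\eta_n$ for all $i$. Put $v_n=\int_{\mathbb B}zF_n(z)\,dz$. Then $v_n\ne0$ for large $n$, and every limit point of $v_n/\|v_n\|$ is a nonnegative combination of the $q_i$.
\end{lemma}

\begin{proof}
Fix a unit vector $w$ with $\gamma=\min_i\langle q_i,w\rangle>0$. We show that $\langle v_n,w\rangle>0$ for large $n$, and drop the index $n$ meanwhile. Let $\rho$ be the reflection in $w^\perp$, and let $\mathbb B^+=\{z\in\mathbb B:\langle w,z\rangle>0\}$. Then
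\begin{equation}\label{eq:reflect}
\langle v,w\rangle=\int_{\mathbb B^+}\langle w,z\rangle\big(F(z)-F(\rho z)\big)\,dz .
\end{equation}
Since $z-\rho z=2\langle w,z\rangle w$, the integrand is positive where $\langle w,z\rangle\ge\eta/\gamma$. Let $\Delta=\sup_{\mathbb B^+}(F(\rho z)-F(z))$. If $\Delta\le0$ and $\eta<\gamma$, the integral is positive.

If $\Delta>0$, choose $z_0\in\mathbb B^+$ with $F(\rho z_0)-F(z_0)>\Delta/2$, and let $e$ be its projection on $w^\perp$. Put $\tau=\gamma/4$, and let $\mathbb B'$ be the ball with centre $(1-\tau^2)e+\tau w$ and radius $\tau^2/4$. The squared norm of the centre is at most $1-\tau^2+\tau^4\le(1-\tau^2/4)^2$. Hence $\mathbb B'\subseteq\mathbb B$. Also $\langle w,z\rangle\ge\tau/2$ on $\mathbb B'$.

For $z\in\mathbb B'$, both $z-e$ and $e-\rho z$ are within $5\tau^2/4$ of $\tau w$. Their inner products with each $q_i$ are therefore at least $\tau\gamma-5\tau^2/4\ge\tau^2$. Moreover, $e-\rho z_0=z_0-e$ is a positive multiple of $w$. So once $\eta\le\tau^2$, we have $F(z)>F(\rho z_0)$ and $F(z_0)>F(\rho z)$. Thus $F(z)-F(\rho z)>\Delta/2$ on $\mathbb B'$, and \eqref{eq:reflect} gives
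\[
\langle v,w\rangle\ge\Delta\Big(\frac{\tau}{4}\mathrm{vol}(\mathbb B')-\frac{\eta}{\gamma}\mathrm{vol}(\mathbb B)\Big).
\]
This is positive when $\eta$ is small in terms of $\gamma$ and $D$.

It follows that $v_n\ne0$ for large $n$. By continuity in $w$, a limit point $v$ of $v_n/\|v_n\|$ has $\langle v,w\rangle\ge0$ whenever all $\langle q_i,w\rangle\ge0$. Take $w=q_i$, and then all $w$ orthogonal to the $q_i$.
\end{proof}

Lemma~\ref{lem:moment} determines each query vector only up to its own positive factor. The next lemma removes these factors.

\begin{lemma}\label{lem:scale}
Write $d=d_A$ and $p=p_A$, and assume $d_B\le2d-2$. Let $y_1,\dots,y_p$ be a basis of $\R^p$ with all $A_{y_b}$ invertible. Let $X\subset\R^d$ be a finite set of at least $(p+1)d$ points, such that any $d$ of them are independent and no nonzero quadratic form vanishes on $X$. Suppose that vectors $\phi_n(x),\psi_n(b)$, matrices $\Lambda_n\in\R^{d_B\times d}$ and numbers $a_n(x,b)>0$ satisfy
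\[
\Lambda_n^\top B_{\psi_n(b)}^\top\phi_n(x)/a_n(x,b)\to A_{y_b}^\top x
\]
for all $x\in X$ and $b\le p$. Then $B\unrhd A$.
\end{lemma}

\begin{proof}
Put $\theta_n(x,b)=a_n(x,b)/(a_n(x,1)+a_n(x,b))$. For $b\ge2$, rescale $\psi_n(b)$ and $a_n(\cdot,b)$ together so that $1/2$ is a median of $\theta_n(\cdot,b)$ on $X$. Pass to a subsequence with $\theta_n\to\theta$. Then $1/2$ is a median of each $\theta(\cdot,b)$.

Let $M_{n,b}=A_{y_b}^{-\top}\Lambda_n^\top B_{\psi_n(b)}^\top$. Fix $b$ and write $\theta_x=\theta(x,b)$. For each $n$, the vectors
\[
\frac{(M_{n,1}\phi_n(x),\,M_{n,b}\phi_n(x))}{a_n(x,1)+a_n(x,b)}\in\R^{2d},\qquad x\in X,
\]
span a space of dimension at most $d_B\le2d-2$. The same is true of their limits $((1-\theta_x)x,\theta_xx)$. So there are two independent pairs of linear forms $(\ell_1,\ell_1')$ and $(\ell_2,\ell_2')$ with
\[
(1-\theta_x)\ell_i(x)+\theta_x\ell_i'(x)=0\qquad(x\in X,\ i=1,2).
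\]
The quadratic form $\ell_1\ell_2'-\ell_2\ell_1'$ vanishes on $X$, so it is zero. If $\ell_1$ and $\ell_1'$ were independent, unique factorization would make the second pair a multiple of the first. Hence $(\ell_1,\ell_1')=(\alpha\ell,\beta\ell)$ with $\ell\ne0$ and $(\alpha,\beta)\ne0$.

The form $\ell$ vanishes at no more than $d-1$ points of $X$. At every other point, $\theta_x$ is the unique solution of $\alpha(1-\theta)+\beta\theta=0$. Since $d-1<|X|/2$, the median condition forces this solution to be $1/2$.

Discard the exceptional points for every $b$. At least $d$ points $x_1,\dots,x_d$ remain, and $a_n(x_i,b)/a_n(x_i,1)\to1$ for all $i,b$. Define $H_nx_i=\phi_n(x_i)/a_n(x_i,1)$ and $\Psi_ny_b=\psi_n(b)$. Then $B(H_nx_i,\Psi_ny_b,\Lambda_nz)\to A(x_i,y_b,z)$ for every $z$.
\end{proof}

\parabegin{Grids.} Let $D=\sum_{A\in\cF}d_A$ and $D'=\sum_{A\in\cF}p_A$. A vector $x\in\R^D$ has one block $x^A$ for each $A\in\cF$, and likewise for $y\in\R^{D'}$. Let $N\to\infty$ through the $DD'$-th powers. Cut $[-1,1]^D$ and $[-1,1]^{D'}$ into $N$ congruent cubical cells each, and let $X_N$ and $Y_N$ be the sets of centres. We write $\bar x$ for the centre of the cell containing $x$. The two cubes carry the uniform probability measure.

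Let $\cU\subseteq\cF$, and let $f$ be a scoring on $X_N\times Y_N\times X_N$.
\begin{itemize}
\item For the query $(h,r,?)$, the tail $t$ \emph{beats} $t'$ if $A(h^A,r^A,t^A)>A(h^A,r^A,t'^A)$ for every $A\in\cU$.
\item The quadruple $(h,r,t,t')$ is an \emph{inversion} if $t$ beats $t'$ but $f(h,r,t)\le f(h,r,t')$.
\item The triple $(h,r,t)$ is \emph{tail-good} if at most $N^{2/3}$ choices of $t'$ give an inversion.
\end{itemize}
Beating among heads and \emph{head-good} triples are defined symmetrically. Let $g(f,\cU)$ be the mean of the fraction of tail-good triples and the fraction of head-good triples.

\begin{lemma}\label{lem:untied}
Let $\cF$ be as in Theorem~\ref{th:values}, and let $B\in\cF$. If $B\unrhd A$ holds for no $A\in\cU$, then $g(f,\cU)\to0$ as $N\to\infty$, uniformly over untied scorings $f$ of $B$.
\end{lemma}

\begin{proof}
Exchanging heads and tails in all models preserves $\unrhd$, so it suffices to treat tail-good triples. If $\cU$ is empty, each query has at most $N^{2/3}$ good tails, and the claim is clear. Otherwise, suppose that for infinitely many $N$ some scoring has a fraction at least $\epsilon>0$ of tail-good triples. We derive a degeneration.

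\emph{Step 1: queries with many common good tails.} Let $s_0=(D'+1)D^2$. By the bipartite Ramsey theorem, choose $s$ such that every colouring of $\{1,\dots,s\}^2$ with $|\cU|$ colours has a monochromatic $s_0\times s_0$ subgrid. Call $(x_1,\dots,x_s,y_1,\dots,y_s)$ \emph{generic} if the following hold for each $A\in\cU$: all $A_{y_b^A}$ are invertible; any $p_A$ of the $y_b^A$ are independent; any $d_A$ of the $x_a^A$ are independent; and no nonzero quadratic form vanishes at $s_0$ of the $x_a^A$. Almost every tuple is generic. Put $\alpha=\epsilon^{s^2}/2$, and fix a compact set $\Omega$ of generic tuples of measure greater than $1-\alpha$.

For a uniformly random tuple, let $Z$ be the set of $z$ such that all $s^2$ triples $(\bar x_a,\bar y_b,\bar z)$ are tail-good. If $\bar z$ is good for a fraction $\pi$ of all queries, two applications of Jensen's inequality give $\Pr(z\in Z)\ge\pi^{s^2}$. A third shows that the expected measure of $Z$ is at least $2\alpha$. So $Z$ has measure at least $\alpha$ with probability at least $\alpha$, and this happens for some tuple in $\Omega$. Choose such a tuple for each $N$. Along a subsequence, these tuples converge to a generic tuple, which we denote by $(x_a,y_b)$ in Step~3.

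\emph{Step 2: a dense sample without inversions.} Fix $n\ge2$ and choose $l$ with $(1-n^{-D})^l<\alpha/2$. Subdivide $[-1,1]^D$ for $l$ levels, giving each cube $n^D$ congruent children. Call a level-$l$ cube heavy if $Z$ fills at least an $\alpha/2$ fraction of it. The heavy cubes have total measure at least $\alpha/2$. If every cube of level less than $l$ had a child containing no heavy cube, that measure would be at most $(1-n^{-D})^l$. Hence some cube $C$ has a heavy cube in each child. Each child of $C$ meets $Z$ in measure at least $c_n=\alpha n^{-lD}/2$.

Sample one point independently and uniformly from each of these intersections, and round it to $X_N$. A given ordered pair of samples forms an inversion with a given chosen query with probability at most $N^{-1/3}/c_n$. So for large $N$ there is a choice with no inversion for any of the $s^2$ queries. Fix such an $N=N(n)\ge n$, large enough that the cells are smaller than the level-$l$ cubes.

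Let $\phi_n(a)$ and $\psi_n(b)$ be the embeddings of the chosen heads and relations. Identify $[-1,1]^D$ with $C$ by a translation and a positive dilation. Let $\chi_n(z)$ be the tail embedding of the sample in the child containing $z$, and put
\begin{equation}\label{eq:Lambda}
\Gamma_n=\int_{\mathbb B}\chi_n(z)z^\top dz\in\R^{d_B\times D}.
\end{equation}

\emph{Step 3: the degeneration.} Fix $(a,b)$. For $A\in\cU$, let $q_A\in\R^D$ be the unit vector in block $A$ with direction $A_{y_b^A}^\top x_a^A$. These vectors are orthonormal. In the rescaled cube, each $z$ is within $O(1/n)$ of its rounded sample, and the chosen queries converge to $(x_a,y_b)$. Hence, for some $\eta_n\to0$, the sample of $z$ beats that of $z'$ whenever all $\langle q_A,z-z'\rangle\ge\eta_n$. So Lemma~\ref{lem:moment} applies to $F_n(z)=B(\phi_n(a),\psi_n(b),\chi_n(z))$, whose first moment is
\[
v_n(a,b)=\Gamma_n^\top B_{\psi_n(b)}^\top\phi_n(a).
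\]
Along a subsequence, each $v_n(a,b)/\|v_n(a,b)\|$ converges to a nonzero nonnegative combination of the $q_A$. Colour $(a,b)$ with an $A$ whose coefficient is positive, and take a monochromatic $s_0\times s_0$ subgrid, of colour $A$ say. Let $\Lambda_n$ consist of the columns of $\Gamma_n$ in block $A$. The hypotheses of Lemma~\ref{lem:scale} hold on this subgrid, so $B\unrhd A$. This is a contradiction.
\end{proof}

Next we show that no model can overfit a large random sample. Fix $J$, and take $\mathcal E=X_N$, $\mathcal R=\{1,\dots,J\}\times Y_N$ and $m=\lceil N^{3/2}\rceil$.

\begin{lemma}\label{lem:sample}
Each of the following holds with high probability, uniformly over all scorings $f$ of all models in $\cF$.
\begin{enumerate}
\item Let $Z(f,\tau)\in[0,1]$ depend on $f$ only through the weak order of its scores. The mean of $Z(f,\cdot)$ over $m$ independent uniform triples is within $o(1)$ of its expectation.
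\item For a given benchmark with $|\cT|\ge m/2$ and a random split, $\MRR(f,\cS_{\mathrm{tra}})$ and $\MRR(f,\cS_{\mathrm{val}})$ are within $o(1)$ of $\MRR(f,\cT)$. Hence every validation MRR of $A$ is $\mu_G(A)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The weak order is determined by the signs of $O(N^6)$ cubics in $O(N)$ variables. A family of $s$ cubics in $v\le s$ variables has at most $(150s/v)^v$ sign patterns~\cite[Theorem~6.2.1]{matousek}. So there are $e^{O(N\log N)}$ weak orders. For each of them, Hoeffding's inequality bounds the probability of a deviation $N^{-1/5}$ by $e^{-\Omega(N^{1.1})}$. In 2), apply it to the size and the reciprocal-rank sum of each part, both divided by $|\cT|$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $\cU_1,\dots,\cU_J\subseteq\cF$. For large $N$ there is a loop-free benchmark $G$ on $(\mathcal E,\mathcal R)$, with $|\cT|\ge m/2$, such that for all $A\in\cF$ and uniformly over scorings $f$ of $A$,
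\begin{align}
\mu_G(A)&\ge\tfrac1J\,|\{j:A\in\cU_j\}|-o(1),\label{eq:low}\\
\MRR(f,\cT)&\le\tfrac1J\textstyle\sum_jg(f_j,\cU_j)+o(1).\label{eq:up}
\end{align}
Here $f_j$ is the restriction of $f$ to the relations $\{j\}\times Y_N$.
\end{lemma}

\begin{proof}
For relations in $\{j\}\times Y_N$, define beating with respect to $\cU_j$. Draw $m$ independent uniform triples, called seeds. For each seed $(h,r,t)$, put into $\cS$ the seed itself, every $(h,r,t')$ such that $t$ does not beat $t'$, and every $(h',r,t)$ such that $h$ does not beat $h'$. Let $\cT$ consist of the seeds that have $h\ne t$ and share neither query with another seed.

The expected number of omitted seeds is $O(N)=o(m)$. So with high probability, $|\cT|=m-o(m)$. Also with high probability, each $j$ receives a fraction $1/J+o(1)$ of the seeds, and no relation has more than $2\sqrt N$ seeds.

Let $A$ embed every entity and relation by its own block. Consider a seed with index $j$, where $A\in\cU_j$. Every candidate that scores at least as high as the seed has been put into $\cS$. So both ranks of the seed are $1$, which gives \eqref{eq:low}.

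Now let $(h,r,t)\in\cT$, and suppose $t$ beats $t'$. Then $(h,r,t')\in\cS$ only if $t'$ is the tail of some seed with relation $r$. Hence, if $(h,r,t)$ is not tail-good for $f$, its tail rank exceeds $N^{2/3}-2\sqrt N$. The same holds for heads. Lemma~\ref{lem:sample}, applied to the indicators of the two kinds of good triples, gives \eqref{eq:up}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:values}}

\begin{proof}
Take $J>2/\varepsilon$ and $\cU_j=\{A\in\cF:\mu(A)\ge j/J\}$. A model $B$ belongs to exactly $\lfloor J\mu(B)\rfloor$ of these sets. By monotonicity, it degenerates to no member of any of the other sets. Lemmas~\ref{lem:untied} and~\ref{lem:graph} give
\[
\frac{\lfloor J\mu(B)\rfloor}{J}-o(1)\le\mu_G(B)\le\mu_G^{\mathrm u}(B)\le\frac{\lfloor J\mu(B)\rfloor}{J}+o(1).
\]
Lemma~\ref{lem:sample} gives the statement about validation. Take $N$ large.
\end{proof}

\subsection{Theorems~\ref{th:ranks} and~\ref{th:whole}}\label{app:tied}

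\subsubsection{Auxiliary Lemma}

We keep the grids of Appendix~\ref{app:values}.

\begin{lemma}\label{lem:tied}
Let all models in $\cF$ be regular of dimension $d$, let $\cU\ne\emptyset$, and let $B\in\cF$. If $B\tdeg A$ holds for no $A\in\cU$, there is $\delta>0$ such that, for large $N$, every tied scoring of $B$ makes at least a fraction $\delta$ of all quadruples inversions.
\end{lemma}

\begin{proof}
Suppose not. We construct a tied degeneration.

\emph{Step 1: sampling.} Given $n$, cut both cubes into boxes of side $2/n$. Independently sample one uniform point in each relation box, and two in each entity box, called primary and secondary. Round them to the grids. A relation sample and three different entity samples form a quadruple whose density relative to the uniform law is at most $n^{3D+D'}$. So we can choose $N\ge n$, a tied scoring and the samples such that no such quadruple is an inversion.

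Let $\phi_n(x)$ and $\chi_n(x)$ be the embeddings of the primary and secondary samples in the box of $x$. Let $\psi_n(y)$ be the embedding of the sample in the box of $y$. Define $\Gamma_n$ by \eqref{eq:Lambda}. Below, $x$ and $y$ lie in the open cubes, with $x^A\ne0$ and $A_{y^A}$ invertible for all $A\in\cU$. As in Lemma~\ref{lem:untied}, Lemma~\ref{lem:moment} shows that
\[
v_n(x,y)=\Gamma_n^\top B_{\psi_n(y)}^\top\phi_n(x)
\]
is eventually nonzero, and that its limit directions are nonnegative combinations of the block vectors $A_{y^A}^\top x^A$, $A\in\cU$. For fixed $y$, the directions of these block vectors can be prescribed independently by choosing $x$.

\emph{Step 2: one block serves all queries.} Enclose the image of $\Gamma_n^\top$ in a $d$-dimensional subspace $W_n\subseteq\R^D$, and pass to a subsequence with $W_n\to W$. All the limit directions lie in $W$. The space $W$ projects onto some block $A\in\cU$. Otherwise we could choose every block vector outside the projection of $W$, and no nonzero combination of them would lie in $W$.

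Fix this $A$. Since $\dim W=d$, the projection is also injective, so every limit direction has a positive coefficient in block $A$. Let $\Lambda_n$ consist of the columns of $\Gamma_n$ in block $A$. Then the direction of
\[
u_n(x,y)=\Lambda_n^\top B_{\psi_n(y)}^\top\phi_n(x)
\]
converges to that of $A_{y^A}^\top x^A$. Taking $d$ independent directions shows that $\Lambda_n$ is invertible for large $n$.

\emph{Step 3: the embedding is asymptotically affine.} For $v\in(-1,1)^d$, let $\tilde v=(v,\dots,v)\in\R^D$ and $\xi_n(v)=\Lambda_n^{-1}\phi_n(\tilde v)$. Let $v\ne v'$ and $\langle q,v-v'\rangle>0$. Fix $y$, and choose $x\notin\{\tilde v,\tilde v'\}$ so that all the block vectors have direction $q$. For large $n$, the primary sample of $\tilde v$ beats that of $\tilde v'$ for the sampled query. Since the scoring is tied and the samples have no inversion,
\[
\langle u_n(x,y),\xi_n(v)-\xi_n(v')\rangle>0 .
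\]
So each limit direction of $\xi_n(v)-\xi_n(v')$ has nonnegative inner product with every such $q$. It must be the direction of $v-v'$. That is,
\[
\xi_n(v)-\xi_n(v')=\lambda_n(v,v')\,(v-v'+o(1))
\]
with $\lambda_n(v,v')>0$.

For independent $v,v'$, add these identities around the triangle $0,v,v'$ and divide by the largest of the three factors. Every linear relation among the three sides has equal coefficients, so $\lambda_n(v,0)/\lambda_n(v',0)\to1$. As $d\ge2$, this extends to all nonzero $v,v'$. Hence there is one sequence $\lambda_n>0$ with
\[
\xi_n(v)=\xi_n(0)+\lambda_n(v+o(1))\quad\text{for every }v .
\]

\emph{Step 4: the relation matrices.} Fix $y$ and put $M_n=\Lambda_n^\top B_{\psi_n(y)}\Lambda_n$, so that $u_n(\tilde v,y)=M_n^\top\xi_n(v)$. Let $\kappa_n=\|\lambda_nM_n\|+\|M_n^\top\xi_n(0)\|$, which is eventually positive. Along a subsequence,
\[
(\lambda_nM_n,\ M_n^\top\xi_n(0))/\kappa_n\to(M,c)\ne0 .
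\]
Then $M^\top v+c\in\R\,A_{y^A}^\top v$ for all nonzero $v\in(-1,1)^d$. Letting $v\to0$ along two independent rays gives $c=0$. So every nonzero vector is an eigenvector of $A_{y^A}^{-\top}M^\top$, and $M=\beta A_{y^A}$ with $\beta\ne0$.

Do this for $p_A$ choices of $y$ whose blocks $y^A$ form a basis, and set $\Psi_ny^A=\lambda_n\psi_n(y)/(\beta\kappa_n)$ for each. Then $\Lambda_n^\top B_{\Psi_ny^A}\Lambda_n\to A_{y^A}$. Thus $B\tdeg A$, a contradiction.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:ranks}}

\begin{proof}
Necessity is Proposition~\ref{pr:nec}. For sufficiency, let $\mathcal V_i=\{A_1,\dots,A_i\}$ for $i<k$. Take a $\delta$ from Lemma~\ref{lem:tied} that works for all pairs $(A_{i+1},\mathcal V_i)$. For a tied scoring $f$ of $A_{i+1}$, at least a fraction $\delta-N^{-1/3}$ of the triples are not tail-good with respect to $\mathcal V_i$. So $g(f,\mathcal V_i)\le1-\delta/3$ for large $N$.

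Choose positive integers $w_i$ with $\delta w_i/3>\sum_{i'<i}w_{i'}$. Apply Lemma~\ref{lem:graph} to the list in which $\mathcal V_i$ appears $w_i$ times. It gives
\begin{align*}
1-\mu_G(A_i)&\le\textstyle\sum_{i'<i}w_{i'}/J+o(1),\\
1-\mu_G(A_{i+1})&\ge\delta w_i/(3J)-o(1).
\end{align*}
Hence $\mu_G(A_i)>\mu_G(A_{i+1})$ for large $N$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:whole}}

\begin{proof}
Take $J=1$ and $\cU=\{A\}$, and take a $\delta$ from Lemma~\ref{lem:tied} that works for all the models $B$ in question. For a given query, write $a(t)=A(h^A,r^A,t^A)$. Draw $m$ independent uniform seeds $(h,r,t_0)$. For each, put into $\cS$ all $(h,r,t)$ with $a(t)\ge a(t_0)$, and let $\cT=\cS$. With high probability, only $o(m)$ seeds share their tail query, no relation has more than $2\sqrt N$ seeds, and $(1/2-o(1))mN\le|\cS|\le mN$. Using its own blocks, $A$ has all tail ranks equal to $1$. So $\mu_G(A)\ge1/2$.

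Let $f$ be a tied scoring of $B$. For a seed, let $Z_1$ be the fraction of $t$ such that at most $N^{2/3}$ heads $h'$ have $f(h',r,t)\ge f(h,r,t)$. Its expectation is at most $N^{-1/3}$. Each head query has at most $2\sqrt N$ true answers. So by Lemma~\ref{lem:sample}, the mean reciprocal head rank is $o(1)$.

Let $Z_2$ be the fraction of $t$ for which some $t'$ satisfies
\[
a(t')<a(t_0)\le a(t)\quad\text{and}\quad f(h,r,t)\le f(h,r,t').
\]
For fixed $(h,r,t')$, consider the tails $t$ with $a(t)>a(t')$ such that fewer than $\delta N/2$ entities have values in $(a(t'),a(t)]$. There are fewer than $\delta N/2$ such tails, as one sees from the one with the largest value. Removing these quadruples leaves a fraction at least $\delta/2$ of inversions. For each of them, $a(t_0)$ falls in the interval with probability at least $\delta/2$. Hence $\mathbb EZ_2\ge\delta^2/4$.

By Lemma~\ref{lem:sample}, at least $(\delta^2/4-o(1))mN$ facts have tail rank at least $2$. Therefore $\mu_G(B)\le1/2-\delta^2/16+o(1)$. Take $\delta_0=\delta^2/20$. The statement about validation follows from Lemma~\ref{lem:sample}.
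\end{proof}

\subsection{Corollary~\ref{cor:equiv}}\label{app:equiv}

\subsubsection{Auxiliary Lemmas}

Let $O(A)$ be the orbit of a model under invertible changes of its three variables. In the tied case, the first and third changes are required to be equal.

\begin{lemma}\label{lem:orbit}
Let $d_A=d_B$ and $p_A=p_B$. If $B\unrhd A$ and $\dim O(A)\ge\dim O(B)$, then $O(A)=O(B)$. The same holds in the tied case.
\end{lemma}

\begin{proof}
Invertible matrices are dense, so $A\in\overline{O(B)}$. The orbit is semialgebraic, and hence the invariant set $\overline{O(B)}\setminus O(B)$ has smaller dimension than $O(B)$~\cite[Proposition~2.8.13]{bcr}. So it does not contain $A$.
\end{proof}

\begin{lemma}\label{lem:cancel}
Let $\bm A,\bm B$ be admissible. If $\bm A^{[d]}$ and $\bm B^{[d]}$ have the same orbit, then $\bm A$ and $\bm B$ are isomorphic. If they have the same tied orbit, then $\bm A$ and $\bm B$ are congruent.
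\end{lemma}

\begin{proof}
Let $\cL$ be a matrix space with an invertible member. Let $\mathcal Z$ be the set of pairs $(E,F)$ with $E^\top R=RF\in\cL$ for all $R\in\cL$. In the tied case, also require $E=F$. For two such pairs,
\[
RFF'=E'^\top RF=RF'F .
\]
Taking $R$ invertible gives $FF'=F'F$ and $E^\top=RFR^{-1}$. So $\mathcal Z$ is a finite-dimensional commutative algebra.

Direct-sum decompositions of $\cL$ correspond to decompositions of the identity of $\mathcal Z$ into orthogonal idempotents. Indeed, block projections are such idempotents, and such idempotents give $R=\sum_iE_i^\top RF_i$ with each term in $\cL$. The decomposition into primitive idempotents is unique in a commutative algebra. So $\cL$ has a unique decomposition into indecomposable summands. Taking $d/K$ copies multiplies the multiplicity of each type of summand by $d/K$, and this factor can be cancelled.
\end{proof}

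\subsubsection{Proof of Corollary~\ref{cor:equiv}}

\begin{proof}
Congruent structures have the same tied scorings. Conversely, suppose the optimal MRRs agree whenever $\cT=\cS$. Theorem~\ref{th:whole} gives tied degenerations in both directions. By Lemma~\ref{lem:orbit} the tied orbits agree, and Lemma~\ref{lem:cancel} applies.
\end{proof}

\subsection{Theorem~\ref{th:search}}\label{app:search}

\subsubsection{Auxiliary Lemma}

A \emph{derivation} of $A$ is a triple of matrices $(X,Y,Z)$ with
\begin{equation}\label{eq:der}
A(Xx,y,z)+A(x,Yy,z)+A(x,y,Zz)=0
\end{equation}
for all $x,y,z$. The derivations form the Lie algebra of the stabilizer of $A$. They include the two-dimensional space of scalar triples with sum zero. Call $\bm A$ \emph{rigid} if it is admissible and $\bm A^{[K]}$ has no other derivations.

\begin{lemma}\label{lem:rigid}
A uniformly random structure is rigid with probability $1-O(1/K)$.
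\end{lemma}

\begin{proof}
A random row lies in a fixed $j$-dimensional subspace with probability at most $(2K+1)^{j-K}$. Summing over $j<K$ gives $\Pr(\det\bm A=0)\le1/(2K)$.

A cell has a given nonzero label with probability $\pi=2/(2K+1)$. Note that $K\pi\ge4/5$ and $(1-\pi)^K\ge1/4$. Each property below fails with probability $e^{-\Omega(K)}$ for a given pair of indices. In the justifications, ``typically'' means outside an event of such probability.

(a) \emph{For distinct nonzero labels $k,k'$, some cell labelled $k'$ has no $k$ in its row or column.} Reveal the cells labelled $k$. Typically, at least $K/5$ rows and $K/5$ columns avoid $k$. Their common cells have label $k'$ independently, each with probability at least $\pi$.

(b) \emph{For rows $i\ne i'$, some cell $(i',j)$ has a nonzero label that occurs nowhere else in column $j$ and nowhere in row $i$.} Reveal row $i$. By the bounded differences inequality, it typically omits at least $K/5$ nonzero labels. Each column then works independently with probability at least $(K/5)\pi/4\ge1/25$.

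(c) \emph{For rows $i\ne i'$, some row agrees with each of them in a nonzero label in some column.} Typically, both rows have at least $K/4$ nonzero cells in each half of the columns. Each other row then agrees with $i$ in the left half and with $i'$ in the right half with probability at least $(1-e^{-1/5})^2$, independently.

By a union bound, we may assume (a), (b), (c) and their transposes for all pairs. By (a), all labels occur. Let $a_{ikj}$ be the coefficients of $\bm A^{[K]}$. On basis vectors, \eqref{eq:der} reads
\[
\sum_{i'}X_{i'i}a_{i'kj}+\sum_{k'}Y_{k'k}a_{ik'j}+\sum_{j'}Z_{j'j}a_{ikj'}=0 .
\]
At the cell from (a), this gives $Y_{k'k}=0$, so $Y$ is diagonal. With the column and label from (b), it then gives $X_{i'i}=0$. So $X$ is diagonal, and likewise $Z$. Now $X_{ii}+Y_{kk}+Z_{jj}=0$ whenever cell $(i,j)$ has label $k\ne0$. By (c), $X$ and $Z$ are scalar, and hence so is $Y$.
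\end{proof}

\subsubsection{Proof of Theorem~\ref{th:search}}

\begin{proof}
Let $\bm A$ be rigid. Evaluate \eqref{eq:der} for $\bm A^{[d]}$ with one argument in one summand and the other two in a different summand. Only one term survives. By admissibility, no nonzero value of a single argument annihilates $\bm A^{[K]}$. So every derivation is block diagonal, and the derivations have dimension exactly $2d/K$.

Every $\bm B^{[d]}$ has at least this many, so $\dim O(\bm A^{[d]})\ge\dim O(\bm B^{[d]})$. By Lemmas~\ref{lem:orbit} and~\ref{lem:cancel}, an admissible $\bm B$ with $\bm B^{[d]}\unrhd\bm A^{[d]}$ is isomorphic to $\bm A$. The indicator of the isomorphism class of $\bm A$ is therefore monotone, and Theorem~\ref{th:values} gives the required benchmark.

To count classes, consider all triples of real $K\times K$ matrices that transform $\bm A^{[K]}$ into a tensor whose coefficients satisfy $c^3=c$. They form a real algebraic set defined by equations of degree $9$ in $3K^2$ variables. Such a set has at most $9\cdot17^{3K^2-1}$ connected components~\cite{milnor}, and the transformed tensor is constant on each. So a class contains at most $17^{3K^2}$ admissible structures. By Lemma~\ref{lem:rigid}, the number $C$ of rigid classes satisfies
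\[
C\ge(1-o(1))\big((2K+1)/17^3\big)^{K^2}=K^{(1-o(1))K^2}.
\]

Finally, take $\varepsilon<1/4$ so small that values at most $\varepsilon$ round to zero. Choose one of the $C$ classes uniformly and use its benchmark. Fix the random bits of a search with budget $q$. When all its answers are zero, its evaluations and its output meet at most $q+1$ classes. If the chosen class is not among them, the search sees only zeros and fails. So its average success probability is at most $(q+1)/C$, which forces $q\ge C/2-1$.
\end{proof}

\subsection{Corollary~\ref{cor:classic}}\label{app:classic}

\begin{proof}
For 1), it suffices by Theorem~\ref{th:values} to show that none of the four models degenerates to another. Suppose $B\unrhd A$ in the same dimension, and let $A_{y_0}$ be invertible. Then $H_n$, $\Lambda_n$ and $B_{\Psi_ny_0}$ are eventually invertible, and
\[
\Lambda_n^{-1}B_{\Psi_ny_0}^{-1}B_{\Psi_ny}\Lambda_n\to A_{y_0}^{-1}A_y\quad\text{for all }y .
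\]
For SimplE, ComplEx, Analogy and QuatE, the quotients $A_{y_0}^{-1}A_y$ form the regular representations of $\R^d$, $\mathbb C^{d/2}$, $\R^{d/2}\times\mathbb C^{d/4}$ and $\mathbb H^{d/4}$, respectively.

Each of the first three algebras contains matrices with $d$ distinct eigenvalues. Any such matrix has exactly $d$, $0$ and $d/2$ real eigenvalues, respectively. Both distinctness and this count survive small real perturbations. In the fourth algebra, every eigenvalue is repeated. So none of the first three models is a degeneration of another of the four. QuatE is not a degeneration of the others either, because their quotients commute and its quotients do not.

For 2) and 3), padding with zeros shows that MRR does not decrease with dimension. So it suffices to treat competitors of dimension $d'\ge d$. Since $3d/2\le2d-2$, Theorem~\ref{th:values} applies once we exclude degenerations from the losers to the winners. Over $\mathbb C$, each of the first three models of dimension $d'$ is isomorphic to the diagonal tensor of size $d'$.

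Strassen's bound~\cite{strassen} states that a tensor with $d\times d$ slices $I,M_1,M_2$ has complex border rank at least $d+\frac12\mathrm{rank}(M_1M_2-M_2M_1)$. For QuatE, the units $i$ and $j$ have an invertible commutator. So its border rank is at least $3d/2$, which proves 2).

Geometric rank~\cite{kmz} is additive under direct sums and does not increase under degeneration. It equals $d$ on the diagonal tensor of size $d$, and $3$ on the $2\times2$ matrix multiplication tensor. Over $\mathbb C$, QuatE of dimension $d'$ is a direct sum of $d'/4$ copies of the latter. A degeneration would therefore require $3d'/4\ge d$, which proves 3).
\end{proof}

\end{document}
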